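# The Number of Integer Variables in Variable Aggregation without Total Unimodularity or Perspective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many integer variables are needed to aggregate $N$ identical units exactly, when a unit has $k$ binary variables and each of them switches one compact convex block of continuous variables. Wu, Li, Lu, Deng and Fang showed that $k$ integer variables suffice if the binary constraints are totally unimodular and the blocks are written with perspective functions. We determine the cost of giving up either ingredient, for formulations of unrestricted size.

Without total unimodularity, $(1+o(1))k\log_2k$ integer variables suffice for every $N$, with the convex hull as continuous relaxation. For $N\ge k$, at least $(\frac12-o(1))k\log_2k$ are needed in the worst case. The constant $\frac12$ is sharp for units with at most $2^{(\log_2k)^3}$ binary patterns, and one knapsack constraint can already force order $k\log k$.

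Without perspective functions, independence of $N$ is lost. If all constraint functions must be convex and analytic on the whole space, on/off units with curved blocks and free binary variables need exactly $\lceil k\log_2(N+1)\rceil$ integer variables.

## 1. Introduction

Many mixed-integer models contain groups of identical units, such as generators, sensors or bins. Permuting a group turns one solution into many equivalent ones. Variable aggregation removes this symmetry by describing only the sum of the units' variables (Fischetti and Liberti, 2012; Knueven et al., 2018). Its main benefit is that the number of integer variables no longer grows with the size of the group.

Wu et al. (2026) extended this technique to convex blocks switched by binary variables. Their Theorems 2 and 3 describe the sum of $N$ units with $k$ integer variables and identify the continuous relaxation with the convex hull. The argument has two ingredients. Total unimodularity splits an integer count vector into binary patterns (Baum and Trotter, 1978). Perspective functions (Günlük and Linderoth, 2010) scale each block by its count. The first step fails for general binary constraints, even when their convex hull is known. For example, $(1,1,1)$ lies in twice the convex hull of the even-weight vectors of $\{0,1\}^3$, but it is not a sum of two of them.

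For an arbitrary set of patterns, the best count that we know to follow from earlier work, independently of $N$, is $O(k^2\log k)$. Eisenbrand and Shmonin (2006) showed that every sum can be written with $O(k\log k)$ distinct patterns, and each pattern can be spelled out with $k$ binary variables and one multiplicity. Structure theorems for integer cones (Goemans and Rothvoss, 2020) and convexity on residue classes (Koutecký et al., 2026) give strong algorithms, but do not aim at this count. In the other direction, we know of no earlier lower bound above the value $k$ that follows from the midpoint lemma of Lubin et al. (2022). The bounds of Cevallos et al. (2018) concern formulations of limited size.

This paper makes three contributions.

- We aggregate units with arbitrary binary constraints using $(1+o(1))k\log_2k$ integer variables, and the relaxation remains the convex hull. The formulation has $2^{O(k\log k)}$ continuous variables and linear constraints, independently of $N$.
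- We show that the worst-case number of integer variables is $\Theta(k\log\min\{k,N\})$ for $k,N\ge2$, even with a single knapsack constraint. For $N\ge k$, we determine the leading constant up to a factor of two in general, and exactly when the number of patterns is at most $2^{(\log_2k)^3}$.
- For on/off units with curved blocks, we determine the exact number of integer variables when perspective constraints are replaced by convex polynomial or globally analytic ones.

Section 2 sets up the problem. Section 3 gives the formulation, and Section 4 gives the lower bound. Sections 5 and 6 treat knapsack constraints and quadratic blocks. Section 7 concludes, and all proofs are in the appendices.

Bold letters denote vectors, and superscripts denote their entries. We write $[n]=\{1,\dots,n\}$. Logarithms are to base two, and all implied constants are absolute.

## 2. Problem formulation

We use the notation of Wu et al. (2026).

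**Definition 1.** For a nonempty set $\mathcal F$, an integer $N\ge1$ and a real $r\ge0$, let
$$N\otimes\mathcal F=\{\mathbf x_1+\dots+\mathbf x_N\mid \mathbf x_i\in\mathcal F\},\qquad r\odot\mathcal F=\{r\mathbf x\mid\mathbf x\in\mathcal F\}.$$

**Definition 2** (Lubin et al., 2022). A *formulation* of a set $\mathcal S$ with $p$ integer variables is a closed convex set $\mathcal Q$ such that
$$\mathcal S=\{\mathbf x\mid(\mathbf x,\mathbf u,\mathbf g)\in\mathcal Q\text{ for some real vector }\mathbf u\text{ and some }\mathbf g\in\mathbb Z^p\}.$$
The least possible $p$ is denoted by $\mu(\mathcal S)$.

The number of constraints, the dimension of $\mathbf u$ and the range of $\mathbf g$ are unrestricted. An original variable that is declared integer counts toward $p$.

**Definition 3.** A set $\mathcal R\subseteq\mathcal S$ is *separated in* $\mathcal S$ if the midpoint of any two distinct points of $\mathcal R$ lies outside $\mathcal S$.

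The midpoint lemma of Lubin et al. (2022) states that
$$\mu(\mathcal S)\ge\log|\mathcal R|\quad\text{if $\mathcal R$ is separated in $\mathcal S$}.\tag{1}$$
Indeed, if $|\mathcal R|>2^p$, two points of $\mathcal R$ have lifts whose integer parts agree modulo two. The midpoint of these lifts is feasible.

A finite set $\mathcal S$ also satisfies
$$\mu(\mathcal S)\le\lceil\log|\mathcal S|\rceil.\tag{2}$$
To see this, give its points distinct binary labels and take the convex hull of the labeled points. This is the standard logarithmic encoding of a disjunction (Vielma and Nemhauser, 2011).

We now describe a unit. Let $\mathcal Y\subseteq\{0,1\}^k$ be a nonempty set of *patterns*. For $s\in[k]$, let $\Lambda_s$ and $\Gamma_s$ be nonempty compact convex sets in a common space. The feasible set of one unit is
$$\Omega=\left\{(\{\mathbf x_s\}_{s\in[k]},\mathbf y)\;\middle|\;\mathbf y\in\mathcal Y,\ \ \mathbf x_s\in\Lambda_s\text{ if }y^s=1,\ \ \mathbf x_s\in\Gamma_s\text{ if }y^s=0\right\}.$$
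Aggregating $N$ units means formulating $N\otimes\Omega$.

Wu et al. (2026) treat the case in which $\mathcal Y$ is defined by $\mathbf A\mathbf y\le\mathbf b$, with $\mathbf A$ totally unimodular and $\mathbf b$ integral. They obtain $\mu(N\otimes\Omega)\le k$. This is optimal for $\mathcal Y=\{0,1\}^k$, since $\{0,1\}^k$ is separated in $N\otimes\mathcal Y$. From now on, $\mathcal Y$ is arbitrary.

## 3. Variable aggregation without total unimodularity

The continuous blocks are handled by the perspective constraints of Wu et al. (2026):
$$\mathbf X_s\in Y^s\odot\Lambda_s+(N-Y^s)\odot\Gamma_s,\qquad 0\le Y^s\le N,\qquad s\in[k].\tag{3}$$
The first lemma records that this part of their argument applies to every pattern set.

**Lemma 1.** *We have*
$$N\otimes\Omega=\{(\mathbf X,\mathbf Y)\mid(3),\ \mathbf Y\in N\otimes\mathcal Y\},$$
$$\operatorname{conv}(N\otimes\Omega)=\{(\mathbf X,\mathbf Y)\mid(3),\ \mathbf Y\in N\odot\operatorname{conv}(\mathcal Y)\}.$$
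*Moreover, $\mu(N\otimes\Omega)=\mu(N\otimes\mathcal Y)$.*

*Proof.* See Appendix A.

It remains to formulate $N\otimes\mathcal Y$. We avoid spelling out the patterns of a decomposition one by one. Instead, we choose decompositions whose small multiplicities can be recovered from a single short label.

Fix an order on $\mathcal Y$. For $\mathbf n\in\mathbb Z_+^{\mathcal Y}$, put
$$|\mathbf n|=\sum_{\mathbf v}n^{\mathbf v},\qquad\sigma(\mathbf n)=\Big(\sum_{\mathbf v}n^{\mathbf v}\mathbf v,\ |\mathbf n|\Big).$$
Call $\mathbf n$ *canonical* if it is lexicographically smallest among the finitely many vectors in $\mathbb Z_+^{\mathcal Y}$ with the same value of $\sigma$. Assume $k\ge2$, and set
$$\tau=\lceil4(k+1)\log(k+1)\rceil,\qquad h=\big\lceil2^{\sqrt{\log k}}\big\rceil,\qquad \bar t=\Big\lfloor(k+1)\Big(1+\frac{\log\tau}{\log(h+1)}\Big)\Big\rfloor.$$
Note that $\bar t=O(k\sqrt{\log k})$.

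**Lemma 2.** *Let $\mathbf n$ be canonical. Then every integer vector $\mathbf n'$ with $\mathbf 0\le\mathbf n'\le\mathbf n$ is canonical. At most $\tau$ entries of $\mathbf n$ are positive, and at most $\bar t$ entries are at least $h$.*

*Proof.* See Appendix B.

Lemma 2 uses the pigeonhole argument of Eisenbrand and Shmonin (2006). Splitting a canonical vector into a bounded part and a few free coordinates follows the idea of standard pairs (Hoşten and Thomas, 1999).

Let $\mathcal C$ be the set of canonical vectors with all entries at most $h$. Each member of $\mathcal C$ is determined by its value of $\sigma$. We count these values with Maurey's sampling argument (see Carl and Pajor, 1988).

**Lemma 3.** *If $|\mathcal Y|\ge2$, then*
$$\log|\mathcal C|\le\frac k2\log\big(k\log|\mathcal Y|\big)+O\big(k\sqrt{\log k}\big).$$

*Proof.* See Appendix C.

Give the vectors $\mathbf c\in\mathcal C$ distinct labels $\boldsymbol\ell_{\mathbf c}\in\{0,1\}^q$, where $q=\lceil\log|\mathcal C|\rceil$. List the patterns $\mathbf v$ with $c^{\mathbf v}=h$ as $\mathbf v_{\mathbf c1},\dots,\mathbf v_{\mathbf c\,t(\mathbf c)}$. By Lemma 2, $t(\mathbf c)\le\bar t$. The proposed formulation is
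$$
\text{(C-agg)}\quad\left\{
\begin{aligned}
&(\mathbf X,\mathbf Y)\text{ satisfies (3)},\\
&\mathbf Y=\sum_{\mathbf c\in\mathcal C}\Big(\lambda_{\mathbf c}\sum_{\mathbf v\in\mathcal Y}c^{\mathbf v}\mathbf v+\sum_{j=1}^{t(\mathbf c)}\zeta_{\mathbf cj}\mathbf v_{\mathbf cj}\Big),\\
&\sum_{j=1}^{t(\mathbf c)}\zeta_{\mathbf cj}=(N-|\mathbf c|)\lambda_{\mathbf c},\quad\mathbf c\in\mathcal C,\\
&\sum_{\mathbf c\in\mathcal C}\lambda_{\mathbf c}=1,\quad\boldsymbol\lambda\ge\mathbf 0,\quad\boldsymbol\zeta\ge\mathbf 0,\\
&\mathbf g=\sum_{\mathbf c\in\mathcal C}\lambda_{\mathbf c}\boldsymbol\ell_{\mathbf c},\qquad z^j=\sum_{\mathbf c:\,t(\mathbf c)\ge j}\zeta_{\mathbf cj},\quad j\in[\bar t],\\
&\mathbf g\in\mathbb Z^q,\quad\mathbf z\in\mathbb Z^{\bar t}.
\end{aligned}\right.
$$
The label $\mathbf g$ selects the multiplicities truncated at $h$, and $\mathbf z$ supplies the excess.

**Theorem 1.** *Let $k\ge2$, $|\mathcal Y|\ge2$ and $N\ge1$. Then (C-agg) is a formulation of $N\otimes\Omega$ with at most*
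$$\frac k2\log\big(k\log|\mathcal Y|\big)+O\big(k\sqrt{\log k}\big)\ \le\ k\log k+O\big(k\sqrt{\log k}\big)$$
*integer variables. Its continuous relaxation projects onto $\operatorname{conv}(N\otimes\Omega)$. Apart from (3), it has $2^{O(k\log k)}$ variables and linear constraints.*

*Proof.* See Appendix D.

**Remark 1.** Suppose there are $b$ blocks, each confined to a compact convex set that depends on at most $\kappa$ binary variables. Introduce one indicator for each block and each assignment of its binary variables. The block is then a sum of on/off blocks, each switched by one indicator. Theorem 1 therefore gives $O(K\log K)$ integer variables, where $K=k+2^\kappa b$.

## 4. Tightness of the proposed bound

### 4.1. A pattern set with a large separated set

The construction combines the triangular structure of coin-weighing matrices (Lindström, 1965; Cantor and Mills, 1966) with the sphere argument of Behrend (1946). Knop et al. (2020) used such matrices to prove conditional running-time lower bounds for integer programs with few constraints.

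Fix integers $n\ge1$ and $m\ge3$. A nonempty set $A\subseteq[n]$ has $L_A=2^{|A|-1}$ subsets of even size. List them in the lexicographic order of their indicator vectors. For $j\in[L_A]$, define a binary vector $\mathbf f_{A,j}$, indexed by the sets $T\subseteq[n]$, by
$$f_{A,j}^T=1\iff T\cap A\text{ is one of the first $j$ even subsets of }A.$$

The squared Euclidean norm takes at most $mL_A^2$ values on $[L_A]^m$. Hence some sphere about the origin meets $[L_A]^m$ in a set $\mathcal E_A$ with
$$|\mathcal E_A|\ge L_A^{m-2}/m.\tag{4}$$
We choose its radius to depend only on $|A|$.

Let $\mathbf e_A$ be the unit vectors indexed by the nonempty subsets of $[n]$. Define
$$\mathbf v_{A,\mathbf j}=(\mathbf e_A,\mathbf f_{A,j^1},\dots,\mathbf f_{A,j^m}),$$
$$\mathcal Y_{n,m}=\{\mathbf 0\}\cup\{\mathbf v_{A,\mathbf j}\mid\emptyset\ne A\subseteq[n],\ \mathbf j\in\mathcal E_A\}.$$
These patterns have fewer than $(m+1)2^n$ coordinates.

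**Lemma 4.** *If $N\ge2^n$, then $N\otimes\mathcal Y_{n,m}$ contains a separated set $\mathcal R$ with*
$$\log|\mathcal R|\ge2^n\big((m-2)(n/2-1)-\log m\big).$$

*Proof.* See Appendix E.

**Theorem 2.** *Let $r=\min\{k,N\}\ge4$. There is a set $\mathcal Y\subseteq\{0,1\}^k$ such that every unit $\Omega$ with pattern set $\mathcal Y$ satisfies*
$$\mu(N\otimes\Omega)\ge\frac k2\log r-O(k\log\log r).$$
*If $N\ge k$, one can take $|\mathcal Y|\le2^{O(\log^2k)}$.*

*Proof.* See Appendix F.

### 4.2. Comparison of the bounds

Let $\mu^*(k,N)$ be the largest value of $\mu(N\otimes\Omega)$ over all units with $k$ binary variables. Lemma 1 and (2) give $\mu^*(k,N)\le\lceil k\log(N+1)\rceil$. Combining this bound with Theorems 1 and 2 yields the following result.

**Corollary 1.** *As $r=\min\{k,N\}\to\infty$,*
$$\left(\tfrac12-o(1)\right)k\log r\le\mu^*(k,N)\le(1+o(1))\,k\log r.$$
*Suppose in addition that $N\ge k$ and $\log^3k\le\log M\le k^{o(1)}$. Then the worst case over units with at most $M$ patterns is $(\frac12+o(1))k\log k$.*

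For unrestricted pattern sets, a factor of two remains. The next result shows that Theorem 2 has the best leading constant that (1) can give for $N\ge k$. Its proof splits a sum into two nearly equal parts, as in Jansen and Rohwedder (2023).

**Proposition 1.** *For every $\mathcal Y\subseteq\{0,1\}^k$ and every $N$, each separated set $\mathcal R$ in $N\otimes\mathcal Y$ satisfies $\log|\mathcal R|\le\frac k2\log k+O(k)$.*

*Proof.* See Appendix G.

## 5. Application to a single knapsack constraint

The patterns of Section 4 are given by an explicit list. A smaller departure from total unimodularity is to add one inequality to the unit cube:
$$\mathcal Y=\{\mathbf y\in\{0,1\}^k\mid\mathbf w^\top\mathbf y\le W\},\qquad\mathbf w\in\mathbb Z_+^k,\quad W\in\mathbb Z_+.\tag{5}$$
Here $N\otimes\mathcal Y$ consists of the demand vectors that fit into $N$ bins, when each bin holds at most one item of each type. This single row already produces the worst possible order of growth.

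**Theorem 3.** *There is a constant $\gamma>0$ with the following property. For all $k,N\ge2$, there is a set $\mathcal Y$ of the form (5) such that every unit $\Omega$ with pattern set $\mathcal Y$ satisfies*
$$\mu(N\otimes\Omega)\ge\gamma\,k\log\min\{k,N\}.$$

*Proof.* See Appendix H.

The proof generates $\mathcal Y_{n,3}$ with a Boolean circuit of linear size. It then merges the gate equations into one row by the usual subset-sum encoding, which Pokutta and Van Vyve (2013) used for extension complexity. Before merging, each equation has at most four variables and coefficients at most two. The same lower bound therefore holds for sparse systems with small coefficients.

## 6. Application to separable quadratic problems

Wu et al. (2026) observe that their aggregation turns a mixed-integer convex quadratic problem into a second-order cone problem. We show that this change of class is necessary if the number of integer variables is to be independent of $N$. Del Pia and Poskin (2019) studied which sets have mixed-binary convex quadratic formulations. Here the set has such a formulation, and the question is how many integer variables it needs.

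Call a formulation *analytic* if $\mathcal Q$ is defined by finitely many inequalities $G_j\le0$, where each $G_j$ is convex and real-analytic on the whole space. This includes linear constraints, convex quadratic functions, convex polynomials and sums of exponentials. It does not include $X^2\le YZ$ with $Y,Z\ge0$, because $X^2-YZ$ is not convex and $X^2/Y$ is not defined on the whole space.

**Assumption 1.** For every $s$, we have $\Gamma_s=\{\mathbf 0\}$. The set $\Lambda_s$ has uncountably many extreme points and is defined by finitely many inequalities of the kind just described.

The standard example is an on/off variable with a quadratic cost:
$$\Lambda_s=\{(x,z)\mid0\le x\le1,\ x^2\le z\le1\}.$$

**Theorem 4.** *Under Assumption 1, for every $\mathcal Y$ and $N$, the least number of integer variables in an analytic formulation of $N\otimes\Omega$ is exactly*
$$\big\lceil\log|N\otimes\mathcal Y|\big\rceil.$$
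*It is attained using only linear constraints and the original constraints of the sets $\Lambda_s$.*

*Proof.* See Appendix I.

For $\mathcal Y=\{0,1\}^k$, this number is $\lceil k\log(N+1)\rceil$, compared with $k$ when perspective constraints are allowed. Thus, in an analytic formulation, general integer variables save nothing over labeling all count vectors in binary.

## 7. Conclusion

This paper measures the two ingredients of the aggregated formulation of Wu et al. (2026) by the number of integer variables that they save. The table gives the worst case for $N\ge k$.

| Binary constraints | Formulations allowed | Integer variables |
|---|---|---|
| Totally unimodular (Wu et al.) | All convex | $k$ |
| One knapsack row | All convex | $\Theta(k\log k)$ |
| At most $2^{\log^3k}$ patterns | All convex | $(\frac12+o(1))k\log k$ |
| Arbitrary | All convex | Between $(\frac12-o(1))k\log k$ and $(1+o(1))k\log k$ |
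| None, under Assumption 1 | Analytic | $\lceil k\log(N+1)\rceil$ |

Two questions remain open. The first is the leading constant for arbitrary pattern sets. The second is whether $O(k\log k)$ integer variables can be achieved by a formulation of polynomial size. The formulation (C-agg) establishes the count, but it is too large for direct computation.

## Appendix A. Proof of Lemma 1

Consider a sum of $N$ points of $\Omega$. Exactly $Y^s$ summands have $y^s=1$. Their $s$-th blocks lie in $\Lambda_s$, and the remaining ones lie in $\Gamma_s$. Convexity of these sets gives (3). Since (3) defines a compact convex set, both inclusions from left to right follow.

Conversely, let $(\mathbf X,\mathbf Y)$ satisfy (3). Write $\mathbf X_s=Y^s\boldsymbol\xi_s+(N-Y^s)\boldsymbol\eta_s$, with $\boldsymbol\xi_s\in\Lambda_s$ and $\boldsymbol\eta_s\in\Gamma_s$. Define the affine map
$$\Phi(\mathbf V)=\big(\{V^s\boldsymbol\xi_s+(N-V^s)\boldsymbol\eta_s\}_{s\in[k]},\ \mathbf V\big).$$
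If $\mathbf V=\mathbf y_1+\dots+\mathbf y_N$ with $\mathbf y_i\in\mathcal Y$, give unit $i$ the block $\boldsymbol\xi_s$ when $y_i^s=1$ and $\boldsymbol\eta_s$ otherwise. This shows that $\Phi$ maps $N\otimes\mathcal Y$ into $N\otimes\Omega$. It therefore maps $\operatorname{conv}(N\otimes\mathcal Y)=N\odot\operatorname{conv}(\mathcal Y)$ into $\operatorname{conv}(N\otimes\Omega)$. Since $(\mathbf X,\mathbf Y)=\Phi(\mathbf Y)$, both reverse inclusions follow.

Finally, adding (3) to a formulation of $N\otimes\mathcal Y$ gives one of $N\otimes\Omega$. Treating $\mathbf X$ as auxiliary gives the converse. ∎

## Appendix B. Proof of Lemma 2

Suppose $\mathbf n'\le\mathbf n$ is not canonical. Then some lexicographically smaller $\mathbf n''\in\mathbb Z_+^{\mathcal Y}$ has $\sigma(\mathbf n'')=\sigma(\mathbf n')$. The vector $\mathbf n-\mathbf n'+\mathbf n''$ contradicts the canonicity of $\mathbf n$.

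Let $t_j$ be the number of entries of $\mathbf n$ that are at least $j$. There are $(j+1)^{t_j}$ vectors supported on these entries with values in $\{0,\dots,j\}$. All are canonical, so their values of $\sigma$ are distinct. These values lie in $\{0,\dots,jt_j\}^{k+1}$. Hence
$$(j+1)^{t_j}\le(jt_j+1)^{k+1}.\tag{6}$$

Put $K=k+1$. For $j=1$, inequality (6) gives $t_1\le K\log(t_1+1)$. The function $t/\log(t+1)$ is increasing. It exceeds $K$ at $t=4K\log K$, because $4K\log K+1<K^4$. Thus $t_1\le\tau$.

For $j=h$, we have $t_h\le t_1\le\tau$. So (6) gives $(h+1)^{t_h}\le((h+1)\tau)^K$, and taking logarithms yields $t_h\le\bar t$. ∎

## Appendix C. Proof of Lemma 3

We first note that a Euclidean ball of radius $\rho\sqrt d$ in $\mathbb R^d$ contains at most
$$(5\rho+3)^d\tag{7}$$
integer points. The unit cubes centered at these points have disjoint interiors and lie in a ball of radius $(\rho+\frac12)\sqrt d$. That ball has volume at most $(\sqrt{2\pi e}\,(\rho+\frac12))^d$.

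Put $M=|\mathcal Y|$ and $R=h\tau$. By Lemma 2, every $\mathbf c\in\mathcal C$ has $|\mathbf c|\le R$. Its pattern sum therefore lies in $\mathcal S=R\otimes(\mathcal Y\cup\{\mathbf 0\})$. Since $\sigma$ is injective on $\mathcal C$,
$$|\mathcal C|\le(R+1)|\mathcal S|.$$

Write a point of $\mathcal S$ as $\mathbf V=\mathbf v_1+\dots+\mathbf v_R$. Sample $t=\lceil k/\log M\rceil$ of the summands uniformly and independently, and let $\hat{\mathbf V}$ be $R/t$ times their sum. Then $\hat{\mathbf V}$ has mean $\mathbf V$, and
$$\mathbb E\|\hat{\mathbf V}-\mathbf V\|_2^2\le R^2k/t.$$
Thus $\mathbf V$ is within distance $\rho\sqrt k$ of some possible value of $\hat{\mathbf V}$, where $\rho=R\sqrt{(\log M)/k}\ge1$.

Over all $\mathbf V\in\mathcal S$, there are at most $(M+1)^t$ such centers. This is at most $2^{4k}$, because $M+1\le M^2$ and $t\log M\le2k$. By (7), $|\mathcal S|\le2^{4k}(8\rho)^k$. Finally, $\log R=\log k+O(\sqrt{\log k})$, so
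$$\log\rho=\tfrac12\log(k\log M)+O(\sqrt{\log k}).$$
The claimed bound follows. ∎

## Appendix D. Proof of Theorem 1

Take a feasible point of (C-agg). The integer vector $\mathbf g$ is a convex combination of distinct vertices of a cube. Hence $\lambda_{\mathbf c}=1$ for a single $\mathbf c\in\mathcal C$. The third line of (C-agg) forces $\zeta_{\mathbf c'j}=0$ for all $\mathbf c'\ne\mathbf c$. Therefore $\zeta_{\mathbf cj}=z^j$ is a nonnegative integer for each $j\le t(\mathbf c)$. The second and third lines now express $\mathbf Y$ as a sum of exactly $N$ patterns.

Conversely, let $\mathbf Y\in N\otimes\mathcal Y$, and take the canonical $\mathbf n$ with $\sigma(\mathbf n)=(\mathbf Y,N)$. By Lemma 2, the vector with entries $c^{\mathbf v}=\min\{n^{\mathbf v},h\}$ belongs to $\mathcal C$. Set $\lambda_{\mathbf c}=1$ and $\zeta_{\mathbf cj}=n^{\mathbf v_{\mathbf cj}}-h$. Set all other entries of $\boldsymbol\lambda$ and $\boldsymbol\zeta$ to zero. This satisfies the linear constraints, with $\mathbf g$ and $\mathbf z$ integral. Lemma 1 shows that (C-agg) formulates $N\otimes\Omega$.

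In the relaxation, $\mathbf Y$ is a nonnegative combination of patterns with total weight $\sum_{\mathbf c}N\lambda_{\mathbf c}=N$. By Lemma 1, the projection of the relaxation lies in $\operatorname{conv}(N\otimes\Omega)$. It is convex and contains $N\otimes\Omega$, so equality holds.

There are $q+\bar t$ integer variables. Apart from (3), there are $O(|\mathcal C|\bar t)$ variables and constraints. Lemma 3 and $\log|\mathcal Y|\le k$ give the stated bounds. ∎

## Appendix E. Proof of Lemma 4

For a vector $\mathbf f$ indexed by the subsets of $[n]$, define
$$\varphi_A(\mathbf f)=\sum_{T\subseteq A}(-1)^{|T|}f^T.$$
Then
$$\varphi_A(\mathbf f_{A,j})=j,\qquad\varphi_A(\mathbf f_{B,j})=0\quad\text{if }A\not\subseteq B.\tag{8}$$
The first identity follows from the definition. For the second, choose $i\in A\setminus B$. Adding $i$ to $T$ or removing it reverses the sign and leaves $T\cap B$ unchanged, so the terms cancel in pairs.

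For a choice $J=(\mathbf j_A)_A\in\prod_{A\ne\emptyset}\mathcal E_A$, let
$$\mathbf Y(J)=\sum_{A\ne\emptyset}\mathbf v_{A,\mathbf j_A}.$$
Since $N\ge2^n$ and $\mathbf 0$ is a pattern, these points belong to $N\otimes\mathcal Y_{n,m}$. They are exactly the points of that set whose first $2^n-1$ coordinates all equal one.

We claim that
$$\mathbf Y(J)+\mathbf Y(J')=2\mathbf Y(J'')\quad\Longrightarrow\quad J=J'=J''.\tag{9}$$
Otherwise, choose $A$ maximal under inclusion such that $\mathbf j_A,\mathbf j'_A,\mathbf j''_A$ are not all equal. Apply $\varphi_A$ to each of the last $m$ parts of the equation. Terms indexed by $B\not\supseteq A$ vanish by (8). Terms indexed by $B\supsetneq A$ cancel by maximality. What remains is
$$\mathbf j_A+\mathbf j'_A=2\mathbf j''_A.$$
These three points lie on a sphere, so they coincide. This contradiction proves (9).

Taking $J''=J$ in (9) shows that $J\mapsto\mathbf Y(J)$ is injective. The midpoint of two such points also has its first $2^n-1$ coordinates equal to one. If it belonged to $N\otimes\mathcal Y_{n,m}$, it would equal some $\mathbf Y(J'')$. Hence (9) shows that the points $\mathbf Y(J)$ form a separated set $\mathcal R$. By (4),
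$$\log|\mathcal R|\ge\sum_{A\ne\emptyset}\big((m-2)(|A|-1)-\log m\big)\ge2^n\big((m-2)(n/2-1)-\log m\big).\qquad∎$$

## Appendix F. Proof of Theorem 2

We may assume that $r$ exceeds a large constant, since otherwise the error term makes the bound trivial. Set
$$n=\lfloor\log(r/\log r)\rfloor,\qquad m=\lfloor k/2^n\rfloor-1.$$
Then $m\ge3$, $2^n\le N$ and $(m+1)2^n\le k$. Let $\mathcal Y$ be $\mathcal Y_{n,m}$, padded with zero coordinates.

We have
$$2^n(m-2)\ge k-4\cdot2^n\ge k\Big(1-\frac4{\log r}\Big),\qquad2^n\log m\le k.$$
Also $n\ge\log r-\log\log r-1$. Lemmas 1 and 4 and inequality (1) give
$$\mu(N\otimes\Omega)\ge k\Big(1-\frac4{\log r}\Big)\frac{\log r-\log\log r-3}{2}-k.$$
This is the stated bound.

If $N\ge k$, then $n\le\log k$ and $m\le2\log k$. Hence $|\mathcal Y|\le1+2^{n(m+1)}\le2^{O(\log^2k)}$. ∎

## Appendix G. Proof of Proposition 1

Write $\mathbf Y=\mathbf v_1+\dots+\mathbf v_N$, and put $\hat{\mathbf v}_i=(\mathbf v_i,1)$. An extreme point of
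$$\Big\{\boldsymbol\varepsilon\in[-1,1]^N\;\Big|\;\sum_i\varepsilon^i\hat{\mathbf v}_i=\mathbf 0\Big\}$$
has at most $k+1$ entries outside $\{-1,1\}$. Round these entries independently to $\pm1$, preserving their means. The expected squared norm of the signed sum is at most $(k+1)^2$. We can therefore split the summands into two groups whose sums satisfy
$$(\mathbf Y,N)=\mathbf P+\mathbf V,\qquad\|\mathbf P-\mathbf V\|_2\le k+1.$$

Fix such a split for each $\mathbf Y\in\mathcal R$. Suppose two points $\mathbf Y,\mathbf Y'$ have $\mathbf P-\mathbf V=\mathbf P'-\mathbf V'$. Then
$$\big((\mathbf Y+\mathbf Y')/2,\ N\big)=\mathbf P+\mathbf V',$$
so their midpoint is a sum of $N$ patterns. Thus the integer vectors $\mathbf P-\mathbf V$ are distinct on $\mathcal R$. By (7), $|\mathcal R|\le(5\sqrt{k+1}+3)^{k+1}$. ∎

## Appendix H. Proof of Theorem 3

Put $r=\min\{k,N\}$. If $r$ is bounded by a constant, take the whole cube, which gives $\mu(N\otimes\Omega)\ge k$. We may therefore assume that $r$ is large.

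*Step 1: $\mathcal Y_{n,3}$ is the set of outputs of a circuit with $O(2^n)$ gates.*

The input consists of $4n$ bits, encoding $A\subseteq[n]$ and $\mathbf j\in[2^n]^3$. A number of gates polynomial in $n$ suffices to test whether $A\ne\emptyset$ and $\mathbf j\in\mathcal E_A$, with the $n$ squared radii built into the circuit. An invalid input will produce the output $\mathbf 0$.

With polynomially many further gates, compute the $j^i$-th even subset $T_i$ of $A$ for $i=1,2,3$. The binary digits of $j^i-1$ determine membership of the first $|A|-1$ elements of $A$, and parity determines the last. Then $f^T_{A,j^i}=1$ exactly when $T\cap A$ has even size and is lexicographically at most $T_i$.

Split $[n]$ into two consecutive halves. For each subset $U$ of either half, compute:

- the parity of $|U\cap A|$;
- the result of comparing $U\cap A$ with the corresponding half of each $T_i$;
- whether $U$ equals the corresponding half of $A$.

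This takes $2^{n/2}n^{O(1)}=O(2^n)$ gates. Every coordinate of $\mathbf v_{A,\mathbf j}$ is a function of a bounded number of these bits. Including the validity test, each output therefore costs $O(1)$ further gates.

*Step 2: encoding by equations.*

We may use NAND gates only. For binary variables, $c=\operatorname{NAND}(a,b)$ holds exactly when
$$a+b+2c+u=3\quad\text{for some }u\in\{0,1\}.\tag{10}$$
The circuit thus becomes a system in at most $C2^n$ binary variables, for a constant $C\ge1$.

Choose the largest $n$ with $C2^n\le r$, and take $D=\lfloor k/(C2^n)\rfloor$ disjoint copies of the system. Let $\mathcal Z$ be the set of binary solutions. Its projection onto the output coordinates is the Cartesian power $\mathcal Y_{n,3}^D$.

Write the equations (10) as $E_j(\mathbf y)=0$, where $E_j$ is the left side minus three. On binary vectors, $-3\le E_j\le2$. Hence $\sum_j4^jE_j(\mathbf y)=0$ holds only if every $E_j$ vanishes, because the first nonzero $E_j$ would have to be divisible by four.

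Write $\sum_j4^jE_j(\mathbf y)=\mathbf w^\top\mathbf y-W$. Give unused coordinates the weight $W+1$, which fixes them at zero, and define $\mathcal Y$ by (5). Its patterns with $\mathbf w^\top\mathbf y=W$ are exactly those of $\mathcal Z$.

*Step 3: the separated set.*

We have $N\otimes\mathcal Y_{n,3}^D=(N\otimes\mathcal Y_{n,3})^D$. If $\mathcal R$ is the set from Lemma 4, then $\mathcal R^D$ is separated in this product. Lift each of its points to $N\otimes\mathcal Z$.

The midpoint of two lifts satisfies $\mathbf w^\top\mathbf Y=NW$. If it were a sum of $N$ patterns of $\mathcal Y$, all of them would belong to $\mathcal Z$. Projecting onto the outputs would then contradict separation. The lifts are therefore separated in $N\otimes\mathcal Y$, and
$$\mu(N\otimes\Omega)\ge D\,2^n\Big(\frac n2-3\Big)\ge\frac{k}{2C}\Big(\frac n2-3\Big).$$
Since $n\ge\log r-\log(2C)$, the theorem follows. ∎

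## Appendix I. Proof of Theorem 4

*Lower bound.* Consider an analytic formulation with $p$ integer variables, and suppose $2^p<|N\otimes\mathcal Y|$. Choose an uncountable index set $\mathcal T$ and, for each $s$, distinct extreme points $\boldsymbol\xi_s(\theta)$ of $\Lambda_s$, indexed by $\theta\in\mathcal T$.

Fix $\theta$. For every $\mathbf Y\in N\otimes\mathcal Y$, the point $(\{Y^s\boldsymbol\xi_s(\theta)\}_s,\mathbf Y)$ belongs to $N\otimes\Omega$. Choose a feasible lift of each such point. Two distinct count vectors $\mathbf Y,\mathbf Y'$ have lifts whose integer parts agree modulo two. Write these lifts as $\mathbf a_\theta+\mathbf d_\theta$ and $\mathbf a_\theta-\mathbf d_\theta$, respectively. Then $\mathbf a_\theta$ is feasible and has an integral integer part. Let $I_\theta$ be the set of constraints that are active at $\mathbf a_\theta$.

For $j\in I_\theta$, the convex function $G_j$ is zero at the midpoint of this segment and nonpositive at its ends. It therefore vanishes on the segment. By analyticity, it vanishes on the whole line. A finite convex function that is constant on one line is constant on every parallel line (Rockafellar, 1970, Corollary 8.6.1). Thus $G_j$ is invariant under all translations in the direction $\mathbf d_\theta$.

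The pair $(\mathbf Y,\mathbf Y')$, the set $I_\theta$ and the integer part of $\mathbf d_\theta$ have only countably many possible values. Hence they agree for two distinct indices $\theta$ and $\phi$. Put $\mathbf d=\mathbf d_\theta-\mathbf d_\phi$. Its integer part and its count part are both zero.

Every constraint active at $\mathbf a_\theta$ is invariant in the direction $\mathbf d$. The finitely many other constraints are strict there. So $\mathbf a_\theta\pm\varepsilon\mathbf d$ are feasible for small $\varepsilon>0$. Both project to points of $N\otimes\Omega$ with count vector $\bar{\mathbf Y}=(\mathbf Y+\mathbf Y')/2$.

Choose $s$ with $Y^s\ne Y'^s$, so that $\bar Y^s>0$. By Lemma 1,
$$\bar Y^s\boldsymbol\xi_s(\theta)\pm\varepsilon\,\frac{Y^s-Y'^s}{2}\big(\boldsymbol\xi_s(\theta)-\boldsymbol\xi_s(\phi)\big)\in\bar Y^s\odot\Lambda_s.$$
This contradicts the extremality of $\boldsymbol\xi_s(\theta)$.

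*Upper bound.* Give the vectors $\mathbf V\in N\otimes\mathcal Y$ distinct binary labels $\boldsymbol\ell_{\mathbf V}$ of length $\lceil\log|N\otimes\mathcal Y|\rceil$. Introduce weights $\lambda_{\mathbf V}\ge0$ that sum to one. Require $\mathbf g=\sum_{\mathbf V}\lambda_{\mathbf V}\boldsymbol\ell_{\mathbf V}$ to be integral, and set $\mathbf Y=\sum_{\mathbf V}\lambda_{\mathbf V}\mathbf V$. Exactly one weight then equals one.

Add variables $\boldsymbol\xi_s\in\Lambda_s$ and the linear constraints
$$\|\mathbf X_s-V^s\boldsymbol\xi_s\|_\infty\le B(1-\lambda_{\mathbf V}),\qquad\mathbf V\in N\otimes\mathcal Y,\quad s\in[k],$$
where $B=2N\max_s\max_{\boldsymbol\xi\in\Lambda_s}\|\boldsymbol\xi\|_\infty$. The constraints of the selected vector force $\mathbf X_s=Y^s\boldsymbol\xi_s$, and all the others then hold. By Lemma 1, this formulates $N\otimes\Omega$. ∎
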